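# Acefala: Near-Optimal Coflow Scheduling without a Controller

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sincronia schedules coflows within $4\times$ of the optimal, using a central controller to order them. Schedulers with no coordination can be polynomially far from optimal. How much coordination is needed was left open.

We answer this question for the big switch model, with coflows that arrive together and have known sizes. We consider protocols in which ports exchange messages only if they share a coflow. If each coflow uses at most $\Delta$ ports, the best approximation ratio for weighted completion time achievable in $r$ rounds is
$$\Theta\Big(1+\sqrt{\Delta^{1/(r+1)}/(r+1)}\Big),$$
with absolute constants, for all $\Delta\ge2$ and $r\ge0$. Thus $(1\pm o(1))\log\Delta/\log\log\Delta$ rounds are necessary and sufficient for a constant ratio. With $O_\varepsilon(\log\Delta/\log\log\Delta)$ rounds and one shared random number, the ports compute an order that is within $4+\varepsilon$ of the optimal in expectation, under every order-preserving transport layer. The lower bound holds even with an all-knowing controller, provided that it broadcasts a number of bits sublinear in the size of the network (for fixed $\Delta$ and $r$).

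## 1. INTRODUCTION

A coflow [2] is a set of flows that is complete only when its last flow is. Sincronia [1] showed that one decision suffices to schedule coflows well. Once they are placed in a suitable order, any work-conserving, preemptive transport layer that respects the order achieves average Coflow Completion Time (CCT) within $4\times$ of the optimal.

The order, however, comes from a controller that sees every coflow. Its algorithm is sequential, and each step looks for the most loaded port in the whole network. The usual justification for such a controller is a lower bound of Chowdhury and Stoica [4]: ports that do not coordinate can lose a factor of $\Omega(\sqrt n)$ on $n$ coflows. The Sincronia paper asks what lies between these extremes [1, Open Problems]. How much centralization does it take to escape the lower bound, and how little computation can the controller do?

This paper presents Acefala, a design that needs no controller. At a high level:

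- Each coflow uses its weight as a budget and bids at each of its ports.
- Each port clips the bids at its local clearing price.
- The ports of a coflow add up the clipped bids and rescale them. This sum is the only communication.
- After a few repetitions, ports assign priorities and leave rates to the transport layer.

We count rounds of communication among the ports of each coflow. For known coflows that arrive together on a big switch and use at most $\Delta$ ports each, we prove three results.

**The controller can be removed.** For every fixed $\varepsilon>0$, Acefala computes a global coflow order with expected ratio $4+\varepsilon$ in $O(\log\Delta/\log\log\Delta)$ rounds (Theorem 2). The number of rounds is independent of the number of coflows and ports, and of all sizes and weights.

**The value of each round is determined.** Let
$$\rho=\rho(\Delta,r)=\sqrt{\frac{\Delta^{1/(r+1)}}{r+1}}.$$
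With $r$ rounds, Acefala deterministically achieves ratio $O(1+\rho)$ (Theorem 1). No $r$-round protocol beats $\rho/8$, even with randomness and unbounded messages (Theorem 3). So the optimal ratio is $\Theta(\Delta^{1/2})$ with no rounds, $\Theta(\Delta^{1/4})$ with one, and $\Theta(\Delta^{1/6})$ with two. It is constant once $(r+1)^{r+1}\ge\Delta$.

**A small controller is no substitute for rounds.** For fixed $\Delta$ and $r$, an all-knowing controller must broadcast $\Omega(m)$ bits on an $m$-port switch to bring the ratio below $\rho/8$ (Theorem 3).

The results are theoretical, and we report no experiments. Full proofs are in §10 and §11.

## 2. ACEFALA OVERVIEW

We recall the scheduling model (§2.1) and then define how coordination is measured (§2.2).

### 2.1 Coflows on a Big Switch

The network has $m$ ingress and $m$ egress ports, each of capacity one. A flow carries data from an ingress port to an egress port. A schedule assigns rates to flows over time, subject to the port capacities, and may preempt flows.

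There are $n$ coflows. Coflow $c$ has weight $w_c>0$, and $d_c^p$ is the total size of its flows at port $p$. The *load* of a set $S$ of coflows at $p$ is $\sum_{c\in S}d_c^p$. The *width* of $c$ is the size of $P_c=\{p:d_c^p>0\}$.

We assume that all widths are at most $\Delta$, that each nonzero $d_c^p$ is at least $1$, and that each port has total load at most $\Lambda$. Both $\Delta\ge2$ and $\Lambda\ge2$ are known. The value of $\Lambda$ will affect the length of messages but not the number of rounds.

Except in §4.1, all coflows arrive at time $0$. The cost of a schedule is $\sum_c w_c\,\mathrm{CCT}_c$, and $\mathsf{OPT}$ is the least cost of any schedule.

### 2.2 Problem Statement and Prior Results

**Definition 1** *In an **$r$-round protocol**, each port initially knows the full description of every coflow that uses it: its name, its weight, and the endpoints and sizes of all its flows. In each of $r$ synchronous rounds, a port may send a message to every port with which it shares a coflow. Each port $p$ then assigns a **tag** $\tau_c^p$ to each of its coflows. The tag of a flow is the larger of the tags given by its two endpoints.*

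This is the LOCAL model of distributed computing, applied to the coflows' own communication pattern. Some restriction on who talks to whom is needed, since otherwise one port could act as a controller. As with centralized schedulers, time spent on control messages is not counted in the CCT.

**Definition 2** *A transport layer is **tag-preserving** if, whenever a flow with finite tag $\tau$ is unfinished, one of its two ports is serving flows with tags at most $\tau$ at full rate.*

Greedy rate allocation in increasing order of tags has this property. If all ports of each coflow agree on its tag, the tags define a global order, with ties broken by name. Every work-conserving, preemptive, order-preserving mechanism in the sense of [1] is then tag-preserving.

**Performance objective.** A protocol has *ratio* $\alpha$ if its expected cost is at most $\alpha\cdot\mathsf{OPT}$ on every instance and under every tag-preserving transport layer. We seek the best ratio for each $\Delta$ and $r$.

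**Prior results.** With a controller, ratio $4$ is achievable [1]. Without coordination, the ratio is $\Omega(\sqrt n)$ [4]. If every flow goes from some ingress port $i$ to the egress port $i$, the problem is *concurrent open shop*. That case has a centralized $2$-approximation [6], and a $(2-\varepsilon)$-approximation is NP-hard [7].

## 3. ACEFALA DESIGN

The design has one building block, which decides which coflows can be served by a given time (§3.1). Running it at many time scales gives the tags (§3.2). The matching lower bound is stated in §3.3.

### 3.1 Bid-Clip-Rescale

Algorithm 1 takes a *scale* $T$, a set $A$ of coflows and budgets $v_c>0$. Each port tries to keep a set of coflows with load not much above $T$. A parameter $\Gamma>0$ limits how much a coflow can pay in one step.

**Algorithm 1** Bid-Clip-Rescale, $\mathrm{BCR}(T,A,v;\Gamma,r)$

> Every $c\in A$ is *alive*.
>
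> **Bid.** Set $b_c^p(1)=\Gamma v_c/\Delta$ for all $p\in P_c$.
>
> For $t=1,\dots,r+1$:
>
> 1. **Clip.** Each port $p$ finds the least $\theta^p(t)\ge0$ such that the alive coflows with $b_c^p(t)>\theta^p(t)\,d_c^p$ have load at most $T$. It charges each of its alive coflows
> $$x_c^p(t)=\min\{b_c^p(t),\ \theta^p(t)\,d_c^p\}.$$
> 2. **Rescale** (only if $t\le r$). In one round, the ports of each alive coflow $c$ compute $X_c(t)=\sum_p x_c^p(t)$. If $X_c(1)+\dots+X_c(t)\ge v_c$, then $c$ is no longer alive. Otherwise, with $0/0=0$, set
> $$b_c^p(t+1)=\Gamma v_c\cdot x_c^p(t)/X_c(t).$$
>
> Port $p$ **keeps** $c$ if $c$ is alive and $x_c^p(r+1)<v_c$.

The algorithm uses $r$ rounds. In each round, a port contributes one real number for each of its coflows.

**An Example.** Let $T=1$, and suppose a port carries $k$ coflows of equal weight and width, each with load $1$ at all its ports. One coflow is alone at all its other ports. The remaining $k-1$ face congestion everywhere. The first coflow should go first, but its size and width do not reveal this.

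In the first step, its uncongested ports charge nothing. Rescaling therefore moves its entire bid to the congested port. The other coflows remain spread over all their ports, and they are outbid in the second step.

### 3.2 From Scales to Priorities

**High-level idea.** A coflow that is kept at scale $T$ can be finished by time $O(T)$. A coflow that is not kept has paid its whole budget. Charges arise only at overloaded ports, so they certify that the optimal schedule also delays a large weight of coflows. We combine the scales in two ways.

**Parallel Acefala.** For all $T=1,2,4,\dots,2^{\lceil\log_2\Lambda\rceil}$ simultaneously, run BCR on all coflows with $v=w$ and $\Gamma=8\rho^2$. The tag $\tau_c^p$ is the least scale at which $p$ keeps $c$.

**Blocked Acefala.** Use finely spaced scales, and cut them into blocks at a random offset. Blocks run simultaneously. Within a block, run BCR from the largest scale down, and carry each coflow's unspent budget to the next scale. This plays the role of the weight scaling step of [1]. The parameters are given in §10.3.

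**Formal statement of results.** Both theorems are in the model of §2. In both, a port contributes $O(\log\Lambda)$ real numbers per coflow per round, and needs only their sums over the ports of that coflow.

**Theorem 1** *For all $\Delta\ge2$ and $r\ge0$, Parallel Acefala is a deterministic $r$-round protocol with ratio at most $72\sqrt{1+8\rho^2}$.*

**Theorem 2** *For every $\varepsilon\in(0,1]$, Blocked Acefala uses one shared random integer and*
$$O\Big(\varepsilon^{-2}\log\tfrac2\varepsilon\cdot\Big(\varepsilon^{-4}+\frac{\log\Delta}{\log\log\Delta}\Big)\Big)$$
*rounds. Its tags define a global order, and its ratio is at most $4+\varepsilon$. For concurrent open shop, its ratio is at most $2+\varepsilon$.*

### 3.3 Every Round is Needed

For the lower bound we allow protocols two additional powers. First, the two endpoints of a flow may pool their knowledge and choose rates in any way, instead of using tags. Second, a *$B$-bit controller* sees the whole instance and all random bits, and broadcasts at most $B$ bits before the first round. This also covers an interactive controller whose outgoing transcript has at most $B$ bits, since it can simulate the protocol in advance.

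**Theorem 3** *Let $\Delta\ge2$, $r\ge0$ and $B\ge0$. For every randomized $r$-round protocol with a $B$-bit controller, there is an instance on which its expected cost is at least $(\rho/8)\cdot\mathsf{OPT}$. The instance has unit weights, unit flows, widths and port loads at most $\Delta$, and at most $(B+1)\Delta^{O(r+1)}$ ports and coflows.*

**Corollary 1** *The best ratio of an $r$-round protocol for width $\Delta$ is $\Theta(1+\rho(\Delta,r))$. Any constant ratio requires $(1-o(1))\log\Delta/\log\log\Delta$ rounds, and some constant ratio is achieved in $(1+o(1))\log\Delta/\log\log\Delta$ rounds.*

Indeed, by Theorem 3, ratio $\alpha$ forces $(64\alpha^2(r+1))^{r+1}\ge\Delta$. Conversely, $(r+1)^{r+1}\ge\Delta$ gives $\rho\le1$ in Theorem 1.

## 4. EXTENSIONS

### 4.1 From Offline to Online

Suppose coflows arrive over time and the ports share a clock. At each time $T=1,2,4,\dots$, run scale $T$ of Parallel Acefala on all coflows that have arrived, using their original demands. The tag $\tau_c^p$ is infinite until $p$ first keeps $c$.

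**Theorem 4** *This protocol uses $r$ rounds at each of the times $1,2,4,\dots$. It is $81\sqrt{1+8\rho^2}$-competitive for weighted completion time, measured from time $0$.*

### 4.2 Congestion in the Core

Suppose flows follow fixed paths of at most $\ell$ links in an arbitrary network. Let every link act as a port, measure its load in units of transmission time, and give each flow the largest tag on its path. The upper bound proofs use the big switch only in Lemma 1, whose factor $2$ becomes $\ell$. Theorem 2 then gives ratio $(2+\varepsilon)\ell$, where $\Delta$ bounds the number of links used by a coflow.

## 5. OPEN PROBLEMS

**Dependence on network size.** Our bounds are tight in terms of width. In terms of $m$ alone, they place the number of rounds for a constant ratio between $\Omega(\sqrt{\log m/\log\log m})$ and $O(\log m/\log\log m)$. Vertex cover has a similar gap, where the upper bound was recently improved [18].

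**Derandomization.** Theorem 1 gives a constant ratio deterministically. We do not know whether $4+\varepsilon$ is achievable in $O_\varepsilon(\log\Delta/\log\log\Delta)$ rounds without the random offset.

**Other communication patterns.** Theorem 3 does not cover short messages between arbitrary pairs of hosts.

## 6. RELATED WORK

**Coflow scheduling.** Varys [3], Aalo [4] and Sincronia [1] use a central coordinator. Baraat [5] is decentralized and has no approximation guarantee. Centralized algorithms that control the schedule itself achieve smaller constants than ours. The ratios are $3.415$ [9] and $2.77$ [10] when each time slot carries a matching, and $2+\varepsilon$ with fractional rates [8]. We do not improve these constants. We know of no earlier constant-ratio coflow scheduler without a controller, and of no earlier trade-off between coordination and ratio for coflows.

Our charging argument descends from the primal-dual algorithm of Mastrolilli et al. [6] and its use in [1]. Lemma 1 is the order-preservation argument of [1]. Geometric time scales come from [11, 12], and the random offset is a standard shifting argument.

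**Distributed approximation.** Parallel primal-dual algorithms for covering go back to Khuller, Vishkin and Young [13]. Bar-Yehuda, Censor-Hillel and Schwartzman [16] obtained a $(2+\varepsilon)$-approximate vertex cover in $O_\varepsilon(\log\Delta/\log\log\Delta)$ rounds, and Ben-Basat et al. [17] treated hypergraphs. We borrow their principle that a round either spends budget or makes multiplicative progress. Their ratio grows with the size of a constraint, which here is the unbounded number of coflows at a port. Lemmas 3 and 4 avoid this dependence. Our rescaling step has the form of proportional response dynamics [19].

The lower bound follows the method of Kuhn, Moscibroda and Wattenhofer [14], who hide a large class of vertices among smaller classes of growing degree. The use of graph lifts follows Coupette and Lenzen [15], who credit it to Göös. We replace their cluster trees by a layered structure with $k$ coflows per shared port, which gives the exact order of the ratio.

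## 7. PROOF OUTLINE

**Upper bound.** A coflow that survives $r$ rounds pays on average less than a $1/r$ fraction of its budget per round. Rescaling therefore typically multiplies its clipped bids by at least $\Gamma r$. Different coflows may be slow in different rounds, and clipping passes their delays on to each other. A potential argument shows that the price at an overloaded port still grows by a factor $\Omega(\Gamma r)$ per round on average.

Bids start at a $\Gamma/\Delta$ fraction of the budget. The overload must therefore end once $\Gamma\cdot\Omega(\Gamma r)^r\ge\Delta$, which holds for $\Gamma=\Theta(\rho^2)$. A coflow may overpay by a factor $1+\Gamma$. By comparing with the optimal schedule at two different times, we lose only the square root of this factor.

**Lower bound.** We build $r+2$ layers of coflows. Nearly all coflows lie in layer $0$ and can finish at time $1$. Each of them shares a port with $k-1$ coflows of layer $1$. A round of communication exposes only one more layer, starting from the top, so layers $0$ and $1$ still look alike after $r$ rounds. This costs a factor $\Omega(k)$. Each layer multiplies the width by at most $k^2(r+1)$, so we can take $k=\Theta(\rho)$.

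## 8. CONCLUSION

Near-optimal coflow scheduling on a big switch requires coordination, but it does not require a controller. Sums computed within each coflow recover the guarantee of Sincronia up to $\varepsilon$, in expectation. Among protocols that communicate along coflows, the same primitive is optimal up to a constant factor for every width and every number of rounds.

## 10. ANALYSIS OF THE PROTOCOLS

Fix an optimal schedule. Let $F(s)$ be the set of coflows it has finished by time $s$, and let $U(s)$ be the total weight of the others. Then $U$ is nonincreasing, $\mathsf{OPT}=\int_0^\infty U(s)\,ds$, and $F(s)$ has load at most $s$ at every port. Since nonzero loads are at least $1$, we also have $\sum_c w_c\le\mathsf{OPT}$. Write $\tau_c=\max_{p\in P_c}\tau_c^p$.

**Lemma 1** *Suppose that for every port $p$ and every tag value $\tau$, the coflows with $\tau_c^p\le\tau$ have load at most $\mu\tau$ at $p$. Then every tag-preserving transport layer gives $\mathrm{CCT}_c\le2\mu\tau_c$. For concurrent open shop, it gives $\mathrm{CCT}_c\le\mu\tau_c$.*

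**Proof** Consider a flow with tag $\tau$. Until it finishes, one of its ports serves flows with tags at most $\tau$ at full rate. At a port $p$, such flows belong to coflows with $\tau_c^p\le\tau$. So each of the two ports can do this for at most $\mu\tau$ time. In concurrent open shop the two ports carry the same flows, so they count only once. ■

### 10.1 One Scale

Fix a run of $\mathrm{BCR}(T,A,v;\Gamma,r)$. Let $y_c$ be the total charge to $c$ over all ports and all $r+1$ steps, with $y_c=0$ for $c\notin A$. Let $Y=\sum_c y_c$.

**Lemma 2** *Every $c\in A$ has $y_c\le(1+\Gamma)v_c$. If some port in $P_c$ does not keep $c$, then $y_c\ge v_c$.*

**Proof** Before the last step in which it is alive, $c$ has paid less than $v_c$. In that step it pays at most the sum of its bids, which is at most $\Gamma v_c$. If $p$ does not keep $c$, then either $c$ is no longer alive or $x_c^p(r+1)\ge v_c$. In both cases $y_c\ge v_c$. ■

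**Lemma 3** *For every $s\ge0$, we have $\sum_{c\in F(s)}y_c\le(s/T)\,Y$.*

**Proof** Fix a port $p$ and a step $t$. For $0\le\phi<\theta^p(t)$, let $S_\phi$ be the set of alive coflows at $p$ with $b_c^p(t)>\phi\,d_c^p$. Then
$$x_c^p(t)=\int_0^{\theta^p(t)}d_c^p\,\mathbf 1[c\in S_\phi]\,d\phi .$$
By the minimality of $\theta^p(t)$, each $S_\phi$ has load greater than $T$. The load of $S_\phi\cap F(s)$ is at most $s$, and hence at most $s/T$ times the load of $S_\phi$. Integrate over $\phi$, and sum over $p$ and $t$. ■

**Lemma 4** *Let $0<\eta\le1$, and suppose $\Gamma(\Gamma\eta r/4)^r\ge\Delta$, where $0^0=1$. Then each port keeps a set of load at most $(1+\eta)T$.*

**Proof** Fix a port and drop the superscript $p$. Suppose it keeps a set $S$ of load $L>(1+\eta)T$. All coflows in $S$ are alive throughout. Write $\beta_c(t)=b_c(t)/d_c$ and
$$S(t)=\{c\in S:\beta_c(t)\le\theta(t)\}.$$
By the definition of $\theta(t)$, the set $S(t)$ has load at least $L-T>0$.

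If the bids of $S$ at this port are positive in step $t$, then $\theta(t)>0$, because $S(t)$ is nonempty. Their charges and their next bids are then positive too. By induction, all logarithms below are defined.

Let $c^*$ minimize $v_c/d_c$ over $S$. We compare bids and prices with the target
$$z(t)=\frac{v_{c^*}}{d_{c^*}}\cdot\frac{\Gamma}{\Delta}\cdot(\Gamma\eta r)^{t-1}.$$
For $c\in S$, define the lags
$$o_c(t)=\ln\frac{z(t)}{\beta_c(t)},\qquad \lambda(t)=\ln\frac{z(t)}{\theta(t)} .$$
Define also the worst price lag so far and the excess of $c$ over it:
$$M(t)=\max\{0,\lambda(1),\dots,\lambda(t)\},\qquad E_c(t)=\max\{0,\ o_c(t)-M(t)\}.$$
By the choice of $c^*$, we have $o_c(1)\le0$ for all $c\in S$. Since $S(1)$ is nonempty, $\lambda(1)\le0$ as well. Thus $M(1)=E_c(1)=0$.

For $t\le r$, put $h_c(t)=\eta rX_c(t)/(e\,v_c)$. Since $c$ stays alive,
$$\sum_{t\le r}h_c(t)\le H:=\eta r/e .$$
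The rescaling rule says that $\beta_c(t+1)=\min\{\beta_c(t),\theta(t)\}\cdot\Gamma v_c/X_c(t)$. Using $\ln u\le u/e$, we get
$$o_c(t+1)=\max\{o_c(t),\lambda(t)\}+\ln\frac{\eta rX_c(t)}{v_c}\le M(t)+E_c(t)+h_c(t).\tag{1}$$
As $M$ is nondecreasing, (1) gives, for all $c\in S$,
$$E_c(t+1)\le E_c(t)+h_c(t).\tag{2}$$
In particular, $E_c(r+1)\le H$.

Now suppose $M(t+1)>M(t)$, so that $M(t+1)=\lambda(t+1)$. Every $c\in S(t+1)$ has $o_c(t+1)\ge\lambda(t+1)$. For these coflows, (1) gives the stronger bound
$$E_c(t+1)=o_c(t+1)-M(t+1)\le E_c(t)+h_c(t)-\big(M(t+1)-M(t)\big).\tag{3}$$
Multiply by $d_c$ and sum, using (3) on $S(t+1)$ and (2) on the rest of $S$:
$$\sum_{c\in S}d_cE_c(t+1)+(L-T)\big(M(t+1)-M(t)\big)\le\sum_{c\in S}d_c\big(E_c(t)+h_c(t)\big).$$
By (2), this inequality also holds when $M(t+1)=M(t)$. Summing it over $t\le r$ yields $(L-T)M(r+1)\le LH$. Hence $M(r+1)\le(1+1/\eta)H$, and
$$\max\{o_{c^*}(r+1),\lambda(r+1)\}\le M(r+1)+E_{c^*}(r+1)\le\frac{(1+2\eta)r}{e}\le r\ln4 .$$
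Therefore
$$x_{c^*}(r+1)\ge d_{c^*}\,z(r+1)\,4^{-r}=v_{c^*}\cdot\frac{\Gamma}{\Delta}\Big(\frac{\Gamma\eta r}{4}\Big)^r\ge v_{c^*}.$$
So the port does not keep $c^*$, a contradiction. ■

### 10.2 Parallel Scales

**Proof of Theorem 1** The choice $\Gamma=8\rho^2$ satisfies the hypothesis of Lemma 4 with $\eta=1$. For $r=0$ we have $\Gamma=8\Delta$. For $r\ge1$,
$$\Gamma\Big(\frac{\Gamma r}{4}\Big)^r=\Delta\cdot\frac{8\cdot2^r}{(r+1)(1+1/r)^r}\ge\frac{8\Delta}{e}.$$
At the largest scale nobody is charged, so every tag is defined. By Lemma 4, the coflows with $\tau_c^p\le\tau$ have load at most $\sum_{T\le\tau}2T\le4\tau$ at $p$. Lemma 1 then gives $\mathrm{CCT}_c\le8\tau_c$.

Call $c$ *deferred* at scale $T$ if some port in $P_c$ does not keep it. Let $R(T)$ be the weight of the deferred coflows. Each $c$ is deferred at all scales below $\tau_c$, and these scales sum to $\tau_c-1$. Hence
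$$\sum_c w_c\tau_c\le\mathsf{OPT}+\sum_T T\,R(T).\tag{4}$$

Fix a scale $T$. Lemma 3 with $s=T/2$, followed by Lemma 2, gives
$$Y/2\le\sum_{c\notin F(T/2)}y_c\le(1+\Gamma)\,U(T/2).$$
Let $a=2\sqrt{1+\Gamma}$. The deferred coflows outside $F(T/a)$ weigh at most $U(T/a)$. Those inside have $w_c\le y_c$, so by Lemma 3 they weigh at most $Y/a$. Thus
$$R(T)\le U(T/a)+\frac{2(1+\Gamma)}{a}\,U(T/2).\tag{5}$$

For any $u>0$, we have $T\,U(T/u)\le2u\int_{T/(2u)}^{T/u}U(s)\,ds$. These intervals have disjoint interiors for different scales, so $\sum_T T\,U(T/u)\le2u\,\mathsf{OPT}$. By (4) and (5),
$$\sum_c w_c\tau_c\le\Big(1+2a+\frac{8(1+\Gamma)}{a}\Big)\mathsf{OPT}\le9\sqrt{1+\Gamma}\cdot\mathsf{OPT}.\tag{6}$$
Multiplying by $8$ completes the proof. ■

**Proof of Theorem 4** Count a coflow that has not arrived by time $T$ as deferred at scale $T$. Such a coflow lies outside $F(T/a)$, so (4), (5) and (6) remain valid. A flow with tag $\tau$ has arrived and received its tag by time $\tau$. By the argument of Lemma 1, it finishes within a further $8\tau$ time. So $\mathrm{CCT}_c\le9\tau_c$, and (6) gives the bound. ■

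### 10.3 Blocked Scales

We first specify Blocked Acefala. Let
$$\delta=\varepsilon/33,\qquad T_l=(1+\delta)^l,\qquad K=\lceil\log_{1+\delta}(1/\delta)\rceil,\qquad J=\lceil K/\delta\rceil .$$
We use the scales $T_l$ with $-2\le l\le l_{\max}=\lceil\log_{1+\delta}\Lambda\rceil$. Draw a shared residue modulo $J$ uniformly at random. For each integer $j$ with that residue, the indices in use among $j,\dots,j+J-1$ form *block $j$*.

Let $r$ be the least integer with $r\ge16/\delta^4$ and $r^{r/4}\ge\Delta$. Each block starts with all coflows and budgets $v=w$. It visits its indices in decreasing order, and at index $l$ does the following:

1. Run BCR on the remaining coflows, with scale $T_l$, $\Gamma=\delta$ and this $r$.
2. Use one more round so that the ports of each coflow learn its total charge $y_c(l)$.
3. Let $A_l$ be the set of remaining coflows with $y_c(l)<v_c$. Only these continue, with budgets $v_c-y_c(l)$.

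When all blocks have finished, let $l(c)$ be the largest index with $c\notin A_{l(c)}$. All ports of $c$ assign it the tag $T_{l(c)+1}$.

**Proof of Theorem 2** There are $O(\log\Lambda)$ blocks. They take $J(r+1)$ rounds, where $J=O(\delta^{-2}\log(1/\delta))$ and $r=O(\delta^{-4}+\log\Delta/\log\log\Delta)$.

Since $r\ge16/\delta^4$, we have $\delta^2r/4\ge\sqrt r$ and $\delta\ge r^{-1/4}$. Hence $\delta(\delta^2r/4)^r\ge r^{r/4}\ge\Delta$, and Lemma 4 applies with $\eta=\delta$. By Lemma 2, every coflow in $A_l$ is kept by all its ports. So $A_l$ has load at most $(1+\delta)T_l$ at every port.

In particular, $A_{-2}$ is empty. Also $A_{l_{\max}}$ contains every coflow, because $l_{\max}$ is visited first in its block and causes no charges. So the tags are well defined. If $\tau_c\le T_l$, then $c\in A_l$. Lemma 1 therefore applies with $\mu=1+\delta$.

Since $c\notin A_{l(c)}$, it paid at least $w_c$ at the indices $l\ge l(c)$ of one block. Writing $Y_l=\sum_c y_c(l)$, we obtain
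$$\sum_c w_c\tau_c\le(1+\delta)\sum_l T_lY_l .\tag{7}$$

By Lemma 3, $\sum_{c\notin F(s)}y_c(l)\ge(1-s/T_l)Y_l$. Integrating gives
$$\frac{(1-\delta)^2}{2}\,T_lY_l\le\int_{\delta T_l}^{T_l}\sum_{c\notin F(s)}y_c(l)\,ds .$$
For $l$ in block $j$, the range of integration lies in $I_j=[T_{j-K},T_{j+J-1}]$.

Within one block, $c$ pays at most $(1+\delta)w_c$. Indeed, if it enters its last run with budget $v_c$, it has paid $w_c-v_c$ so far, and it pays at most $(1+\delta)v_c$ more. Summing over the block,
$$\frac{(1-\delta)^2}{2}\sum_{l\text{ in block }j}T_lY_l\le(1+\delta)\int_{I_j}U(s)\,ds .\tag{8}$$

A point $s\in(T_{i-1},T_i)$ lies in $I_j$ for exactly $J+K-1$ integers $j$. Each of them has the chosen residue with probability $1/J$. So the expected number of blocks with $s\in I_j$ is at most $1+\delta$. From (7) and (8),
$$\mathbb E\Big[\sum_c w_c\tau_c\Big]\le\frac{2(1+\delta)^3}{(1-\delta)^2}\,\mathsf{OPT}.$$
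By Lemma 1, the ratio is at most $4(1+\delta)^4/(1-\delta)^2\le4+33\delta=4+\varepsilon$. For concurrent open shop it is half of this. ■

## 11. THE LOWER BOUND

We now prove Theorem 3. Let
$$k=\Big\lfloor\sqrt{(\Delta/2)^{1/(r+1)}/(r+1)}\Big\rfloor ,$$
so that $k+1>\rho/\sqrt2$. If $k\le2$, then $\rho/8<1$ and a single unit flow proves the theorem. Assume $k\ge3$.

We describe an instance by a bipartite graph between coflows and *machines*. A machine is an ingress port paired with an egress port. An edge is a unit flow of the coflow between these two ports. The two ports of a machine carry the same flows, and we treat them as one agent, which can only help the protocol. All weights are $1$, and the width of a coflow is twice its degree.

### 11.1 The Base Graph

We first build a multigraph $G_0$. Its *layer* $0$ consists of $q=k(r+1)$ coflows. For $1\le i\le r+1$, layer $i$ consists of a single coflow $u_i$.

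For $1\le i\le r+2$, let $Q_i$ consist of layer $0$ together with all $u_a$ with $a\le i-2$. Set $D_0=0$ and $D_1=1$, write $g_i=D_i-D_{i-1}$, and define
$$D_{i+1}=(k-1)\,|Q_i|\,g_i\qquad(1\le i\le r+1).$$
Since $(k-1)|Q_i|\ge6$, induction gives $D_{i+1}\ge2D_i$. So every $g_i$ is a positive integer. Let $W=D_{r+2}$. Since $|Q_i|\le(k+1)(r+1)$,
$$k\le W\le\big(k^2(r+1)\big)^{r+1}\le\Delta/2 .$$

For each $1\le i\le r+2$ and each $c\in Q_i$, create $g_i$ machines of *class* $i$. Each has one edge to $c$, its *guest*. If $i\le r+1$, it also has $k-1$ parallel edges to $u_i$. Machines of class $r+2$ have no other edges.

The construction has the following two properties.

**(a)** For $a+2\le i\le r+2$, a coflow in layer $a$ has exactly $g_i$ edges to class $i$, all as a guest.

**(b)** For $a+1\le i\le r+2$, a coflow in layer $a$ has exactly $D_i$ edges to classes $1,\dots,i$.

Property (a) is immediate. For (b), a coflow in layer $0$ has $g_1+\dots+g_i=D_i$ such edges. The coflow $u_a$ has $D_{a+1}$ edges to class $a$, and its only other edges are those in (a). In particular, every coflow has degree $W$.

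Define labels on any multigraph as follows. The label $\kappa_0$ is constant, and $\kappa_{j+1}(v)$ is the multiset of the values $\kappa_j(u)$ over all edges $vu$. By induction, $\kappa_{j+1}(v)$ determines $\kappa_j(v)$.

**Lemma 5** *For $0\le t\le r$, the label $\kappa_{2t+1}$ is constant on layers $0,\dots,r+1-t$ of $G_0$.*

**Proof** For $t=0$, this says that all coflows have the same degree. Let $t\ge1$ and $s=r+1-t$. By induction, $\kappa_{2t-1}$ is constant on layers $0,\dots,s+1$.

Every machine of class at most $s+1$ has $k$ edges, all into those layers. So these machines share one value of $\kappa_{2t}$. For each $i\ge s+2$, the machines of class $i$ whose guests lie in layers $0,\dots,s$ also share one value of $\kappa_{2t}$.

By (b), each coflow in layers $0,\dots,s$ has $D_{s+1}$ edges to machines of the first kind. By (a), it has $g_i$ edges to machines of the second kind for each $i\ge s+2$. These are all its edges, so these coflows share one value of $\kappa_{2t+1}$. ■

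### 11.2 Removing Short Cycles

Erdős and Sachs [20] showed that for all $W,g\ge3$ there is a $W$-regular graph of girth at least $g$ on $W^{O(g)}$ vertices. Take $g=4r+6$, and let $G_1$ be the bipartite double cover of such a graph. Its girth is also at least $4r+6$.

By Kőnig's theorem, we can properly color the edges of both $G_0$ and $G_1$ with $W$ colors. In $G_1$, each color $\gamma$ is a perfect matching, which we view as an involution $\pi_\gamma$ of the vertices.

Define $G$ on $V(G_0)\times V(G_1)$. For each edge of color $\gamma$ in $G_0$, from a coflow $c$ to a machine $p$, and for each $z\in V(G_1)$, join $(c,z)$ to $(p,\pi_\gamma(z))$.

The edges at $(v,z)$ correspond bijectively to those at $v$. So vertices of $G$ inherit their layers, classes and labels $\kappa_j$ from $G_0$. Consecutive edges of a cycle in $G$ have different colors, so the cycle projects to a closed non-backtracking walk in $G_1$. Hence $G$ is simple and has girth at least $4r+6$. It has $\Delta^{O(r+1)}$ vertices.

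After $r$ rounds, a machine $p$ can have learned only about coflows within distance $2r+1$ of it. Their edges form the *view* of $p$. By the girth bound, the view is a tree rooted at $p$, of depth $2r+2$.

**Lemma 6** *In the view of a machine of class $1$, the $k$ subtrees rooted at its coflows are isomorphic.*

**Proof** For an edge $uv$ and $j\ge1$, consider the tree of non-backtracking walks of length at most $j$ from $v$ that do not begin with the edge $vu$. We claim that its isomorphism type is determined by $\kappa_j(v)$ and $\kappa_{j-1}(u)$.

For $j=1$, it is a star with $\deg(v)-1$ leaves. For $j\ge2$, removing one copy of $\kappa_{j-1}(u)$ from the multiset $\kappa_j(v)$ gives the labels $\kappa_{j-1}$ of the children of $v$. Also $\kappa_j(v)$ determines $\kappa_{j-2}(v)$. By induction, these data determine the subtrees of the children.

Apply the claim with $u=p$ and $j=2r+1$. The coflows of a class $1$ machine lie in layers $0$ and $1$, so they have the same label $\kappa_{2r+1}$ by Lemma 5. ■

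### 11.3 The Cost of a Protocol

**Proof of Theorem 3** Take $\nu=50(B+3)$ disjoint copies of $G$. Let $N$ be the total number of coflows in layer $0$. The other layers contain $N(r+1)/q=N/k$ coflows.

Each machine has at most one coflow from layer $0$ and at most $k$ coflows in all. If layer $0$ goes first, it finishes at time $1$, and all other coflows finish by time $k$. So
$$\mathsf{OPT}\le2N .$$

Give each copy its own pools of coflow names and machine names. Assign the names uniformly at random, independently across copies. Fix all random bits of the protocol, with private bits indexed by machine name. For the moment, also fix the string that the controller broadcasts.

Different machines share no ports. So the schedule of each machine is now a function of its named view. Let the *position* of a coflow at a machine be its place in the order in which that machine finishes its flows, with ties broken by name. Flows have unit size, so the CCT of a coflow is at least its position.

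Each coflow $c$ in layer $0$ has exactly one machine $p$ of class $1$. Let $c'$ be another coflow at $p$. By Lemma 6, some automorphism of the view fixes $p$ and exchanges $c$ with $c'$. Permuting the names by this automorphism preserves their distribution and leaves the named view unchanged, while exchanging the names of $c$ and $c'$. So $c$ and $c'$ have the same expected position at $p$. This holds for every $c'$, so the expected position of $c$ is $(k+1)/2$.

Let $Z_i$ be the average of these positions over layer $0$ of copy $i$. The variables $Z_1,\dots,Z_\nu$ are independent, lie in $[1,k]$, and have mean $(k+1)/2$. By Hoeffding's inequality,
$$\Pr\Big[\frac1\nu\sum_iZ_i\le\frac{k+1}{2}-\frac{k-1}{10}\Big]\le e^{-\nu/50}=e^{-(B+3)} .$$

The controller has fewer than $2^{B+1}$ strings to choose from, and $2^{B+1}e^{-(B+3)}<0.1$. So with probability at least $0.9$ over the names, every string leads to cost at least $0.4(k+1)N$.

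This holds for every setting of the random bits. By averaging, there is a naming on which the expected cost of the protocol is at least
$$0.36(k+1)N\ \ge\ 0.18(k+1)\,\mathsf{OPT}\ \ge\ \frac{0.18}{\sqrt2}\,\rho\cdot\mathsf{OPT}\ \ge\ \frac{\rho}{8}\cdot\mathsf{OPT}.$$
The instance has width $2W\le\Delta$, port loads at most $k\le\Delta$, and at most $(B+1)\Delta^{O(r+1)}$ ports and coflows. ■
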